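# A proof by counting signs that highly sparse representations are independent of the sparseness measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gribonval and Nielsen proved that if $\ell^1$ minimization uniquely recovers all $m$-term expansions from a dictionary in a separable Banach space, then so does the minimization of $\sum_k f(|x_k|)$, for every nonzero non-decreasing $f$ with $f(0)=0$ and $f(t)/t$ non-increasing. We give a short proof of this theorem in its full generality. It consists in summing one scalar inequality and noticing that the resulting bound depends on the support of the expansion only through its cardinality. The argument also determines the exact range of the theorem. Among nonzero functions $f\geq 0$ with $f(0)=0$, the conclusion holds for all dictionaries and all $m$ if, and only if, $|f(s)-f(t)|\leq |s-t|f(t)/t$ for all $s\geq0$, $t>0$.

*Keywords:* sparse representation, redundant dictionary, sparseness measure, null space property, non-convex optimization.

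## 1. Introduction

A signal has many expansions in a redundant dictionary, and different ways of measuring sparseness may select different ones. Gribonval and Nielsen [5] showed that this ambiguity disappears when the signal has an expansion with sufficiently few terms. The aim of this paper is to give a simpler proof of their result.

Let $X$ be a real or complex separable Banach space. A **dictionary** is a finite or countable family $\mathbf D=\{g_k\}_{k\in K}$ of unit vectors spanning a dense subspace of $X$. A sequence $x$ is a **representation** of $y$, written $y=\mathbf Dx$, if $\sum_k x_kg_k$ converges to $y$ for some enumeration of $K$. Given $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$, a representation of $y$ is **$f$-sparsest** if it minimizes

$$\|x\|_f:=\sum_k f(|x_k|) \tag{1}$$

among all representations of $y$. The class $\mathcal M$ of **sparseness measures** consists of those $f$ which are non-decreasing, are not identically zero, and have $f(t)/t$ non-increasing on $(0,\infty)$. It contains $t^\tau$ for $0\leq\tau\leq1$, with the convention $0^0=0$, so that $\|x\|_0$ counts the nonzero entries of $x$. Its members need not be concave, nor continuous at zero.

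Let $m_1(\mathbf D)$ be the supremum of the integers $m$ such that every $x$ with $\|x\|_0\leq m$ is the unique $\ell^1$-sparsest representation of $\mathbf Dx$. The main theorem of [5] reads as follows.

**Theorem 1** (Gribonval, Nielsen)**.** *Consider a dictionary $\mathbf D$ in a separable Banach space, of finite or infinite dimension, and an integer $m\leq m_1(\mathbf D)$. If $\|x\|_0\leq m$, then for each $f\in\mathcal M$ the sequence $x$ is the unique $f$-sparsest representation of $\mathbf Dx$. This applies in particular to $f(t)=t^\tau$, $0\leq\tau\leq1$.*

To describe the earlier proofs, let $x'\neq x$ be a competing representation and put $z=x'-x$. Let $I$ be the support of $x$, let $J$ index the $\operatorname{card}(I)$ largest entries of $z$ in modulus, and write $z_J$ for the sequence equal to $z$ on $J$ and to zero elsewhere. By an observation going back to [2, 4], the hypothesis gives $\|z_J\|_1<\|z_{J^c}\|_1$. The proof in [5] then combines three estimates:

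- **(a)** $f$ is sub-additive, whence $\|x'\|_f-\|x\|_f\geq\|z_{I^c}\|_f-\|z_I\|_f$;
- **(b)** the set $J$ is the least favorable one for $f$, that is, $\|z_I\|_f\leq\|z_J\|_f$;
- **(c)** $\|z_J\|_f/\|z\|_f\leq\|z_J\|_1/\|z\|_1$.

There, (c) comes from the monotonicity of a quotient of partial sums along the decreasing rearrangement of $z$. For power functions in finite dimension, quicker treatments of (c) are given by Foucart and Rauhut [3, Section 4.1] and by Chen and Gu [1, Eqs. (25)–(27)]; see also [7, Theorem 5.6]. These adapt to $\mathcal M$ and yield the shortest earlier proofs known to us, but they retain all three steps. Tran and Webster [8] handle symmetric concave penalties on $\mathbb R^N$, not necessarily of the form (1), by a longer argument based on majorization.

Our proof starts from the same $\ell^1$ inequality and needs one estimate instead of three. A scalar lemma, whose proof is about as long as that of sub-additivity, takes the place of (a). It bounds $f(|x'_k|)-f(|x_k|)$ from below by a fixed positive multiple of

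$$\pm\, t-\big||z_k|-t\big|,$$

where $t$ is a threshold and the minus sign occurs on $I$. Steps (b) and (c) are then unnecessary. The sum of these terms is unchanged when the minus signs are moved from $I$ to $J$, and for the right $t$ it is then *equal* to $\|z_{J^c}\|_1-\|z_J\|_1$.

The only property of $f$ behind the lemma turns out to be necessary as well.

**Theorem 2.** *Let $f:[0,\infty)\to[0,\infty)$ be not identically zero, with $f(0)=0$. The following are equivalent.*

1. *For every dictionary $\mathbf D$ in a separable Banach space and every integer $m\leq m_1(\mathbf D)$, each $x$ with $\|x\|_0\leq m$ is the unique $f$-sparsest representation of $\mathbf Dx$.*
2. *For all $s\geq0$ and $t>0$,*

$$|f(s)-f(t)|\leq\frac{f(t)}{t}\,|s-t|. \tag{2}$$

Besides the $\ell^1$ inequality, we borrow the summability argument of [5, Lemma 1] and the common device of placing a threshold between the entries on $J$ and the others (see, e.g., [8, Section 3.1]). Non-monotone sub-additive measures were considered by Liu, Jin and Gu [6], who also give rules for comparing measures. We are not aware of an earlier occurrence of the sign-counting argument or of Theorem 2. No result from the literature is assumed in the proofs.

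Section 2 contains the scalar lemma and the remark needed in infinite dimension. In Section 3 we prove Theorem 1, and then obtain by the same computation the variants stated in [5]. Section 4 is devoted to Theorem 2, together with an example to which our argument applies although step (b) fails.

## 2. Sparseness measures

This section collects everything we need to know about the class $\mathcal M$.

### 2.1. A scalar inequality

For $f\in\mathcal M$, the two monotonicity assumptions place $f(s)$ between $f(t)$ and $(s/t)f(t)$. Hence $f$ satisfies (2). In particular $f(t)>0$ for all $t>0$, since otherwise (2) would force $f\equiv0$.

**Lemma 1.** *Let $f\in\mathcal M$, $t>0$ and $c=f(t)/t$. If $a,b,w\geq0$ satisfy $|a-b|\leq w\leq a+b$, then*

$$f(b)-f(a)\geq c\,\big(\pm t-|w-t|\big), \tag{3}$$

*where the minus sign is always allowed, and the plus sign is allowed when $a=0$.*

*Proof.* If $a=0$ then $b=w$, and the claim with the plus sign follows from (2). In general, let $u=\max(a,b,t)$, so that $f(u)/u\leq c$. Comparing $f(a)$ and $f(b)$ with $f(u)$ by means of (2), we get

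$$f(a)-f(b)\leq c\,(2u-a-b)=c\max\big(|a-b|,\,2t-a-b\big)\leq c\max(w,\,2t-w),$$

and the last maximum equals $t+|w-t|$. □

### 2.2. Representations in infinite dimension

Let $f\in\mathcal M$. If a sequence $v$ is bounded in modulus by $u>0$, then $f(|v_k|)\geq|v_k|f(u)/u$ for all $k$, hence

$$\|v\|_1\leq\frac{u}{f(u)}\,\|v\|_f. \tag{4}$$

Every representation is bounded, because its series converges and $\|g_k\|=1$. A representation with finite $f$-norm therefore belongs to $\ell^1$. Its series converges absolutely and may be split or reordered freely.

## 3. Uniqueness by counting signs

### 3.1. Proof of Theorem 1

Let $x'\neq x$ be a representation of $\mathbf Dx$. We must show that $\|x'\|_f>\|x\|_f$, so we may assume $\|x'\|_f<\infty$. By (4), $z:=x'-x$ belongs to $\ell^1$, and $\mathbf Dz=0$.

Put $w_k=|z_k|$. Let $I$ be the support of $x$, and let $J$ index the $\operatorname{card}(I)$ largest $w_k$, ties being broken arbitrarily. The sequences $z_J$ and $-z_{J^c}$ are distinct representations of the same vector, and $\|z_J\|_0\leq m\leq m_1(\mathbf D)$. Thus

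$$\sum_{k\in J}w_k<\sum_{k\notin J}w_k. \tag{5}$$

In particular $t:=\max_{k\notin J}w_k$ is positive. We have $w_k\geq t$ on $J$ and $w_k\leq t$ off $J$.

For $A\subset K$, let $\varepsilon_k^A$ be $-1$ if $k\in A$ and $+1$ otherwise. Summing (3) with $(a,b,w)=(|x_k|,|x'_k|,w_k)$ and $c=f(t)/t>0$ gives

$$
\begin{aligned}
\|x'\|_f-\|x\|_f
&\geq c\sum_k\big(\varepsilon_k^I\,t-|w_k-t|\big)\\
&= c\sum_k\big(\varepsilon_k^J\,t-|w_k-t|\big)
= c\Big(\sum_{k\notin J}w_k-\sum_{k\in J}w_k\Big).
\end{aligned}
\tag{6}
$$

The first equality holds because $\operatorname{card}(I)=\operatorname{card}(J)$, and the second holds term by term. Both series converge absolutely, since their terms equal $w_k$ outside the finite set $I\cup J$. By (5), the right hand side is positive. □

### 3.2. Composite measures and non-unique minimizers

Gribonval and Nielsen also give versions of their theorem in which $\ell^1$ is replaced with another measure, or uniqueness is dropped [5, Theorem 4 and Proposition 4]. These follow from the same computation.

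For $f\in\mathcal M$, let $m_f(\mathbf D)$ (resp. $\overline{m_f}(\mathbf D)$) be the supremum of the integers $m$ such that every $x$ with $\|x\|_0\leq m$ is the unique (resp. an) $f$-sparsest representation of $\mathbf Dx$.

**Proposition 1** (Gribonval, Nielsen)**.** *Let $\mathbf D$ be a dictionary, $f,g\in\mathcal M$, and $x$ a finitely supported sequence.*

1. *If $\|x\|_0\leq m_f(\mathbf D)$, then $x$ is the unique $g\circ f$-sparsest representation of $\mathbf Dx$.*
2. *If $\|x\|_0\leq\overline{m_f}(\mathbf D)$, then $x$ is a $g\circ f$-sparsest representation of $\mathbf Dx$.*

*Proof.* The condition $|a-b|\leq w\leq a+b$ says that each of the three numbers is at most the sum of the other two. It is preserved when $f$ is applied to all three. Indeed, (3) with $t=w$ gives $f(a)\leq f(b)+f(w)$, the case $w=0$ being trivial, and the other two inequalities follow by symmetry.

Let $x'\neq x$ be a representation of $\mathbf Dx$ with $\|x'\|_{g\circ f}<\infty$, let $z=x'-x$, and put

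$$a_k=f(|x_k|),\qquad b_k=f(|x'_k|),\qquad w_k=f(|z_k|).$$

The sequence $(b_k)$ is bounded, so it is summable by (4) applied to $g$. Hence $\|x'\|_f<\infty$, both $z$ and $(w_k)$ lie in $\ell^1$, and $\mathbf Dz=0$.

Define $I$ and $J$ as in Section 3.1, using the new $w_k$. Comparing the representations $z_J$ and $-z_{J^c}$ gives (5) in the first case, and (5) with a weak inequality in the second. As $z\neq0$, we have $t:=\max_{k\notin J}w_k>0$ in both cases. Now apply Lemma 1 to $g$ and the triples $(a_k,b_k,w_k)$. Summing as in (6), we obtain

$$\|x'\|_{g\circ f}-\|x\|_{g\circ f}\geq\frac{g(t)}{t}\Big(\sum_{k\notin J}w_k-\sum_{k\in J}w_k\Big).$$

This is positive in the first case and nonnegative in the second. □

## 4. The exact class of sparseness measures

We now show that (2) is precisely what the conclusion of Theorem 1 requires. Necessity is obtained with finite dictionaries whose kernel is a line.

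*Proof of Theorem 2.* Assume that $f$ satisfies (2). As in Section 2.1, $f$ is positive on $(0,\infty)$. For $s<t$, (2) gives $f(s)\geq(s/t)f(t)$, so $f(t)/t$ is non-increasing. Together with (2) and $f(0)=0$, these are the only properties of $f$ used in Lemma 1, in (4) and in Section 3.1. The first statement follows.

Conversely, assume the first statement. Fix $0<s<t$ and an integer $n\geq1$. Let $p$ be the smallest integer strictly larger than $(2-s/t)n$, and note that $p>n$. Consider the vector $z$ with $p$ entries equal to $t$ and $n$ entries equal to $s$. For any index set $I$ with $\operatorname{card}(I)\leq n$,

$$2\|z_I\|_1\leq2nt<pt+ns=\|z\|_1.$$

Hence, for every $x$ supported in $I$ and every scalar $\lambda\neq0$,

$$\|x+\lambda z\|_1-\|x\|_1\geq|\lambda|\big(\|z_{I^c}\|_1-\|z_I\|_1\big)>0. \tag{7}$$

Let $X$ be the quotient of the $(p+n)$-dimensional space $\ell^1$ by the line spanned by $z$, and let $g_k$ be the class of the $k$-th coordinate vector. The $g_k$ span $X$ and have norm one by (7), so they form a dictionary $\mathbf D$. Its kernel is spanned by $z$, and (7) shows that $m_1(\mathbf D)\geq n$.

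By assumption we therefore have $\|z_I\|_f<\|z_{I^c}\|_f$ whenever $\operatorname{card}(I)=n$. Let $I$ index first the $n$ entries equal to $s$, and then $n$ of the entries equal to $t$. This gives

$$nf(s)<pf(t)\qquad\text{and}\qquad nf(t)<(p-n)f(t)+nf(s).$$

We divide by $n$ and let $n\to\infty$. Since $p/n\to2-s/t$, it follows that

$$\frac st\,f(t)\leq f(s)\leq\Big(2-\frac st\Big)f(t).$$

This is (2) for $0<s<t$, and it also shows that $f(t)/t$ is non-increasing. For $s>t$ we exchange the roles of the two variables to get

$$|f(s)-f(t)|\leq\frac{f(s)}{s}(s-t)\leq\frac{f(t)}{t}(s-t).$$

For $s=0$ and $s=t$, (2) is an equality. □

The next example shows that (2) defines a strictly larger class than $\mathcal M$. It also shows that the computation (6) is not steps (a)–(c) in disguise.

**Example 1.** Let $f(0)=0$ and $f(t)=1+1/(1+t)$ for $t>0$. For $s,t>0$ we have

$$|f(s)-f(t)|=\frac{|s-t|}{(1+s)(1+t)}\leq\frac{f(t)}{t}\,|s-t|,$$

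so (2) holds and the proof in Section 3.1 applies without change. Yet $f$ is strictly decreasing on $(0,\infty)$, and step (b) is false for it.

The inequality that (b) and (c) serve to establish [5, Theorem 5], namely

$$\max_{\operatorname{card}(I)\leq m}\frac{\|z_I\|_f}{\|z\|_f}\leq\max_{\operatorname{card}(I)\leq m}\frac{\|z_I\|_1}{\|z\|_1}, \tag{8}$$

fails too. For $m=1$ and $z=(1,3,3,3,3,3)$, its left hand side is $6/31$ while its right hand side is $6/32$.

## 5. Conclusion

We have derived the theorem of Gribonval and Nielsen, for all dictionaries in separable Banach spaces and all $f\in\mathcal M$, by summing the single inequality (3). The support of the sparse representation enters the sum only through a number of minus signs, so neither a null space condition for $f$ nor the comparison (8) is needed. The argument rests on condition (2) alone, and among nonzero $f\geq0$ with $f(0)=0$ it covers every function for which the conclusion holds in all dictionaries.
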